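\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oh}{\mathcal{O}}

\title{A short convergence proof for stochastic subgradient projection\\ with functional constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the sublinear convergence rates of the stochastic subgradient projection method of Necoara and Singh. We add to the expected objective a multiple of the root mean square distance to the feasible set. The result is a convex exact penalty function on random vectors, and for this function the method satisfies essentially the recursion of ordinary stochastic gradient descent. One telescoping sum then controls optimality and feasibility together. For strongly convex objectives we obtain their rates $\Oh(1/k)$ and $\Oh(1/k^2)$ under the same assumptions, for the same stepsizes and averages. For convex objectives we obtain their optimality estimate with the same constants. Their feasibility estimate in the convex case turns out to be false as stated. We give a counterexample and prove a corrected estimate, which squares their rate for the usual decreasing stepsizes.
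\end{abstract}

\section{Introduction}

Convex problems in robust learning, statistics and control often have too many constraints for a projection onto the feasible set to be affordable. Random feasibility methods alternate a stochastic step on the objective with a step towards one sampled constraint. Their iterates are in general infeasible, so the gap $F(x_k)-F^*$ can be negative. This is the main obstacle to analyzing them in the same way as stochastic gradient descent (SGD).

\medskip

\noindent\textit{Previous work}. The feasibility step goes back to \citet{Pol69,Pol01}, and it was combined with subgradient steps on a deterministic objective by \citet{Ned11} and \citet{NedNec19}. \citet{NecSin22} introduced the stochastic subgradient projection (SSP) method for stochastic composite objectives, under a gradient condition that covers smooth and nonsmooth problems. We refer throughout to the corrected arXiv version of their paper. Its main result is the pair of sublinear rates in Theorem~7 (convex case) and Theorem~9 (strongly convex case). The proof treats the proximal step through a gradient mapping, treats the feasibility step by a second computation, and derives a contraction for the distance to the feasible set. In the strongly convex case it then solves a recurrence in two stepsize regimes, carries the two errors with different weights, and introduces a second average formed from projected iterates. Later work on minibatch and related methods follows a similar plan \citep{SinNecKun24,SinNec24a,SinNec24b}. \citet{ChaNed26} point out the difficulty caused by the sign of $F(x_k)-F^*$, and control infeasibility by taking several feasibility steps per iteration.

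\medskip

\noindent For constraint sets that admit easy projections, \citet{Wan15} use one recursion for optimality and another for feasibility. With bounded sets and bounded second moments of the subgradients, they obtain squared feasibility errors $\Oh(1/k)$ in the convex case and $\Oh(1/k^2)$ in the strongly convex case. The argument closest to ours is that of \citet[Theorem~7 of the arXiv version]{PatNec18}, for the stochastic proximal point method with Lipschitz convex objectives. They bound the expected gap of the final average from below by a negative multiple of its root mean square infeasibility, and then solve a quadratic inequality. Exact penalization by a distance function is classical \citep{Cla83}, and it has been used to design algorithms for problems with many constraints \citep{Ber11}.

\medskip

\noindent\textit{Contributions}. We put the root mean square infeasibility into the objective from the start. That is, we analyze the unchanged SSP method through the function
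\[
\Phi_\lambda(x)=\E[F(x)-F^*]+\lambda\left(\E[\dist^2(x,\X)]\right)^{1/2}
\]
of a random vector $x$, where $\X$ is the feasible set. This shortens the proof in three ways.
\begin{itemize}
\item[(i)] For $\lambda$ large enough, $\Phi_\lambda$ is nonnegative and dominates both errors. Only one quantity has to be estimated, with one set of weights and one average. The feasibility rate $\Oh(1/k^2)$ is the square of the SGD rate $\Oh(1/k)$.
\item[(ii)] One recursion serves the convex, the strongly convex and the linearly convergent cases. No separate feasibility recursion is needed, and the initial phase with constant stepsize needs no analysis of its own.
\item[(iii)] Both halves of an iteration are instances of one proximal inequality.
\end{itemize}
The other tools are standard. The proximal inequality is the three-point argument used for model-based methods \citep{PatNec18,AsiDuc19,DavDru19}. Polynomial weights are used as in \citet{Lac12}, and feasibility is read off by choosing a free multiplier, as in primal-dual analyses \citep{Xu20}. We prove every step in full.

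\medskip

\noindent We recover Theorem~9, Corollary~10 and the optimality estimate of Theorem~7 of \citet{NecSin22}. The feasibility estimate of their Theorem~7 cannot be proved as stated, since it fails on a one-dimensional linear program. Our replacement holds for all their stepsizes. It implies their estimate when the noise constant $B$ vanishes, and also for all large $k$ whenever the stepsizes tend to zero and are not summable. Their result on constrained least squares concerns a different stepsize rule and is not considered here.

\medskip

\noindent\textit{Content}. Section~2 states the problem and the assumptions and introduces the penalty function. Section~3 recalls the algorithm and proves the rates. Section~4 contains the counterexample and a second example concerning the constants.

\section{Problem formulation and assumptions}

Let $\Y\subseteq\R^n$ be closed and convex, and let $\zeta\in\Omega_1$ and $\xi\in\Omega_2$ be random indices. The problem is
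\begin{equation}\label{eq:prob}
F^*=\min_{x\in\X}F(x),\qquad F(x)=\E[f(x,\zeta)+g(x,\zeta)],\qquad
\X=\{x\in\Y:\ h(x,\xi)\le0\ \ \forall\xi\in\Omega_2\}.
\end{equation}
Its solution set $\X^*$ is assumed nonempty, and $F$ is finite on $\Y$. The functions $f(\cdot,\zeta)$, $g(\cdot,\zeta)$ and $h(\cdot,\xi)$ are proper, lower semicontinuous and convex, and $\nabla f$, $\nabla g$, $\nabla h$ denote measurable choices of their subgradients on $\Y$. We write $\nabla F(x,\zeta)=\nabla f(x,\zeta)+\nabla g(x,\zeta)$ and $\nabla F(x)=\E[\nabla F(x,\zeta)]$. Euclidean projection is denoted by $\Pi$, and $a_+=\max(a,0)$. The four assumptions are those of \citet{NecSin22}.

\begin{assumption}\label{as:grad}
For some $B,L\ge0$ and all $x\in\Y$, we have $\E[\|\nabla F(x,\zeta)\|^2]\le B^2+L(F(x)-F^*)$.
\end{assumption}

\begin{assumption}\label{as:conv}
For some $\mu\ge0$ and all $x,y\in\Y$, we have
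\[
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2.
\]
\end{assumption}

\begin{assumption}\label{as:h}
For some $B_h>0$ and all $x\in\Y$, $\xi\in\Omega_2$, we have $\|\nabla h(x,\xi)\|\le B_h$.
\end{assumption}

\begin{assumption}\label{as:reg}
For some $c>0$ and all $x\in\Y$, we have $\dist^2(x,\X)\le c\,\E[(h(x,\xi))_+^2]$.
\end{assumption}

\noindent These assumptions are in force throughout. With $\mu=0$, Assumption~\ref{as:conv} is automatic. The first lemma says that $B$ is an exact penalty parameter.

\begin{lemma}\label{lem:pen}
For all $x\in\Y$ we have $F(x)-F^*+B\dist(x,\X)\ge\frac\mu2\dist^2(x,\X^*)$.
\end{lemma}

\begin{proof}
Fix $x^*\in\X^*$ and let $p=\Pi_\X(x)$. For $t\in(0,1)$ put $y_t=x^*+t(x-x^*)\in\Y$ and $p_t=x^*+t(p-x^*)\in\X$. We use in turn $\mu$-strong convexity on $[x^*,x]$, the bound $F(p_t)\ge F^*$, and the subgradient inequality at $p_t$:
\[
F(x)-F^*-\frac\mu2(1-t)\|x-x^*\|^2\ \ge\ \frac{F(y_t)-F^*}{t}\ \ge\ \frac{F(y_t)-F(p_t)}{t}\ \ge\ -\|\nabla F(p_t)\|\,\|x-p\|.
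\]
Jensen's inequality, Assumption~\ref{as:grad} and convexity give $\|\nabla F(p_t)\|^2\le B^2+Lt(F(p)-F^*)$. Now let $t\downarrow0$.
\end{proof}

\noindent For $\lambda\ge0$ and a random vector $x\in\Y$ with $\E[\dist^2(x,\X^*)]<\infty$, define
\[
r(x)=\left(\E[\dist^2(x,\X^*)]\right)^{1/2},\quad
d(x)=\left(\E[\dist^2(x,\X)]\right)^{1/2},\quad
\Phi_\lambda(x)=\E[F(x)-F^*]+\lambda\,d(x).
\]
We need two properties of $\Phi_\lambda$. First, it is convex, by Minkowski's inequality and the convexity of $F$ and $\dist(\cdot,\X)$. Second, Lemma~\ref{lem:pen} and $\E[\dist(x,\X)]\le d(x)$ give
\begin{equation}\label{eq:low}
\Phi_\lambda(x)\ \ge\ \frac\mu2\,r(x)^2+(\lambda-B)\,d(x).
\end{equation}
So for $\lambda>B$, an upper bound on $\Phi_\lambda$ controls optimality and feasibility at once.

\section{Stochastic subgradient projection algorithm}

We use the conventions $0/0=0$, and $1/L=\infty$ if $L=0$.

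\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm SSP} \citep{NecSin22}.\\
Fix $x_0\in\Y$, $\beta\in(0,2)$ and deterministic stepsizes $0<\alpha_k\le1/L$. At step $k\ge0$, draw copies $\zeta_k$ of $\zeta$ and $\xi_k$ of $\xi$, independent of each other and of the past, and set
\begin{align*}
v_k&=\Pi_\Y\left(\prox_{\alpha_kg(\cdot,\zeta_k)}\big(x_k-\alpha_k\nabla f(x_k,\zeta_k)\big)\right),\\
x_{k+1}&=\Pi_\Y\big(v_k-\tau_k\nabla h(v_k,\xi_k)\big),\qquad
\tau_k=\beta\,\frac{(h(v_k,\xi_k))_+}{\|\nabla h(v_k,\xi_k)\|^2}.
\end{align*}
}}
\end{center}

\noindent Here $\prox_{\alpha\psi}(x)$ is the minimizer of $z\mapsto2\alpha\psi(z)+\|z-x\|^2$. As in \citet{NecSin22}, we enlarge $c$ if necessary so that $cB_h^2>1$. Put
\[
q=\frac{\beta(2-\beta)}{cB_h^2}\in(0,1),\qquad C=\frac{q}{1-q},\qquad
w_k=\alpha_k(2-\alpha_kL)\in[\alpha_k,2\alpha_k].
\]
Thus $C$ is their constant $C_{\beta,c,B_h}$. The next inequality covers both lines of the algorithm.

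\begin{lemma}\label{lem:prox}
Let $\varphi,\psi$ be proper lower semicontinuous convex functions, finite on $\Y$, and let $H=\varphi+\psi$. Let $x\in\Y$, $s\in\partial\varphi(x)$, $s'\in\partial\psi(x)$, $\alpha>0$ and $u=\prox_{\alpha\psi}(x-\alpha s)$. Then
\[
\|\Pi_\Y(u)-y\|^2\le\|x-y\|^2-2\alpha\big(H(x)-H(y)\big)+\alpha^2\|s+s'\|^2\qquad\forall y\in\Y.
\]
\end{lemma}

\begin{proof}
The point $u$ minimizes $Q(z)=\|z-x\|^2+2\alpha\big(\varphi(x)+\langle s,z-x\rangle+\psi(z)\big)$, which is $2$-strongly convex. Hence $\|\Pi_\Y(u)-y\|^2\le\|u-y\|^2\le Q(y)-Q(u)$. The subgradient inequalities for $\varphi$ and $\psi$ give, respectively,
\begin{align*}
Q(y)&\le\|x-y\|^2+2\alpha H(y),\\
Q(u)&\ge2\alpha H(x)+2\alpha\langle s+s',u-x\rangle+\|u-x\|^2\ \ge\ 2\alpha H(x)-\alpha^2\|s+s'\|^2.\qedhere
\end{align*}
\end{proof}

\noindent Write $r_k=r(x_k)$, $d_k=d(x_k)$, $V_k=r_k^2+Cd_k^2$ and $R=r(v_0)$. All the rates follow from the next recursion.

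\begin{lemma}\label{lem:rec}
We have $V_1\le R^2$, and for all $k\ge0$, $\lambda\ge0$ and $\kappa>0$,
\begin{equation}\label{eq:rec}
V_{k+1}+w_k\Phi_\lambda(x_k)\ \le\ r_k^2+\kappa d_k^2+\alpha_k^2B^2+\frac{w_k^2\lambda^2}{4\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:prox} at $x_k$ with $\varphi=f(\cdot,\zeta_k)$, $\psi=g(\cdot,\zeta_k)$ and $y=\Pi_{\X^*}(x_k)$. Averaging over $\zeta_k$, using Assumption~\ref{as:grad}, and then averaging over $x_k$, we get
\begin{equation}\label{eq:opt}
r(v_k)^2+w_k\,\E[F(x_k)-F^*]\ \le\ r_k^2+\alpha_k^2B^2.
\end{equation}
Apply it again at $v_k$ with $\varphi=h(\cdot,\xi_k)$, $\psi=0$ and $\alpha=\tau_k$. Since $h(\cdot,\xi_k)\le0$ on $\X$, Assumption~\ref{as:h} gives
\[
\|x_{k+1}-y\|^2\le\|v_k-y\|^2-\Delta\quad\forall y\in\X,\qquad\text{where }\ \Delta=\frac{\beta(2-\beta)}{B_h^2}\,(h(v_k,\xi_k))_+^2.
\]
(If $h(v_k,\xi_k)\le0$ this is trivial. Otherwise $\nabla h(v_k,\xi_k)\ne0$, because $\X\neq\emptyset$.) Minimize this inequality over $y\in\X^*$ and over $y\in\X$, add the results with weights $1$ and $C$, and take expectations:
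\begin{equation}\label{eq:feas}
V_{k+1}\ \le\ r(v_k)^2+C\,d(v_k)^2-(1+C)\,\E[\Delta]\ \le\ r(v_k)^2.
\end{equation}
The last step holds because $\E[\Delta]\ge q\,d(v_k)^2$ by Assumption~\ref{as:reg}, and $(1+C)q=C$. By induction on $k$, \eqref{eq:low}, \eqref{eq:opt} and \eqref{eq:feas} show that all these expectations are finite. The case $k=0$ of \eqref{eq:feas} is $V_1\le R^2$. Adding \eqref{eq:opt}, \eqref{eq:feas} and $w_k\lambda d_k\le\kappa d_k^2+w_k^2\lambda^2/(4\kappa)$ gives \eqref{eq:rec}.
\end{proof}

\noindent For $\kappa=C$, \eqref{eq:rec} implies $V_{k+1}+w_k\Phi_\lambda(x_k)\le V_k+\alpha_k^2(B^2+\lambda^2/C)$. This is the usual SGD recursion, with objective gap $\Phi_\lambda$ and second moment bound $B^2+\lambda^2/C$.

\subsection{Convergence analysis: convex objective}

For $k\ge1$ define
\[
S_k=\sum_{j=1}^kw_j,\qquad W_k=\sum_{j=1}^kw_j^2,\qquad
P_k=R^2+B^2\sum_{j=1}^k\alpha_j^2,\qquad
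\hat x_k=\frac1{S_k}\sum_{j=1}^kw_jx_j.
\]

\begin{theorem}\label{th:cvx}
Under Assumptions~\ref{as:grad}, \ref{as:h} and \ref{as:reg}, with $0<\alpha_j\le1/L$ and $\beta\in(0,2)$, we have for all $k\ge1$
\[
\E[F(\hat x_k)-F^*]\le\frac{P_k}{S_k},\qquad
\E[\dist^2(\hat x_k,\X)]\le\frac1{S_k^2}\left(\sqrt{\frac{P_kW_k}{C}}+\frac{BW_k}{C}\right)^2.
\]
\end{theorem}

\begin{proof}
Sum \eqref{eq:rec} with $\kappa=C$ from $1$ to $k$. By convexity of $\Phi_\lambda$,
\[
S_k\,\Phi_\lambda(\hat x_k)\le P_k+\frac{\lambda^2W_k}{4C}\qquad\forall\lambda\ge0.
\]
The choice $\lambda=0$ gives the first estimate. For the second, put $a=CS_k\,d(\hat x_k)/W_k$, which is a deterministic number, and choose $\lambda=2a$. By \eqref{eq:low} we get $(2a-B)a\le CP_k/W_k+a^2$. Hence $a\le B+\sqrt{CP_k/W_k}$, as claimed.
\end{proof}

\noindent The first estimate is that of \citet[Theorem~7]{NecSin22}. They write the random quantity $\dist^2(v_0,\X^*)$ in place of its mean $R^2$; the same proof gives that form if all expectations are conditioned on $v_0$. For stepsizes that also satisfy $w_j<1$, their theorem asserts in addition that
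\begin{equation}\label{eq:claim}
\E[\dist^2(\hat x_k,\X)]\le\frac{P_k}{CS_k}.
\end{equation}
Its proof discards the sum $\sum_jw_j\E[F(x_j)-F^*]$, which can be negative, and Example~1 below shows that \eqref{eq:claim} is false in general. Since $B^2W_k\le4P_k$, Theorem~\ref{th:cvx} gives instead
\begin{equation}\label{eq:fix}
\E[\dist^2(\hat x_k,\X)]\le\frac{(2+\sqrt C)^2}{C}\cdot\frac{W_k}{S_k}\cdot\frac{P_k}{CS_k},
\end{equation}
and the first factor can be omitted if $B=0$. Therefore \eqref{eq:claim} is true in each of the following cases:
\begin{itemize}
\item[(a)] $B=0$ and all $w_j<1$, because then $W_k\le S_k$;
\item[(b)] $W_k/S_k\le C/(2+\sqrt C)^2$, which holds for all large $k$ if $\alpha_j\to0$ and $\sum_j\alpha_j=\infty$.
\end{itemize}
These cases cover all the rates that they deduce from \eqref{eq:claim}. For $\alpha_k=\alpha_0/(k+1)^\gamma$, the right side of \eqref{eq:fix} is $\Oh(k^{-2(1-\gamma)})$ if $\gamma\in(1/2,1)$ and $\Oh(\ln^2(k)/k)$ if $\gamma=1/2$. These are the squares of the rates given by \eqref{eq:claim}.

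\subsection{Convergence analysis: strongly convex objective}

Now let $\mu>0$, so that $\X^*=\{x^*\}$. We take the switching stepsize and the average of \citet[Theorem~9]{NecSin22}:
\[
\alpha_k=\min\left(\frac1L,\frac8{\mu(k+1)}\right),\qquad
\bar S_k=\sum_{j=k_0+1}^k(j+1)^2,\qquad
\hat x_k=\frac1{\bar S_k}\sum_{j=k_0+1}^k(j+1)^2x_j,
\]
where $k_0=\max(0,\lfloor8L/\mu-1\rfloor)$.\footnote{Necoara and Singh define $k_0=\lfloor8L/\mu-1\rfloor$ and take $k_0=0$ for $L=0$. Allowing $k_0=-1$ when $8L<\mu$ puts $x_0$ into the average with weight one. This adds at most $\Phi_\lambda(x_0)/\bar S_k=\Oh(k^{-3})$ to \eqref{eq:sc} and leaves the rates unchanged.}

\begin{theorem}\label{th:sc}
Under Assumptions~\ref{as:grad}--\ref{as:reg}, with $\mu>0$ and $\beta\in(0,2)$, we have for all $k>k_0$ and $\lambda\ge B$
\begin{equation}\label{eq:sc}
\Phi_\lambda(\hat x_k)\le\frac{64\,(B^2+8\lambda^2/C)}{\mu(k+1)}+\frac{\mu(k_0+1)^3V_{k_0+1}}{2\bar S_k}.
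\end{equation}
Consequently, up to remainders of order $k^{-3}$ and $k^{-4}$ respectively, and with absolute constants in $\Oh(\cdot)$,
\[
\E[\|\hat x_k-x^*\|^2]\le\Oh\left(\frac{(1+C)B^2}{\mu^2C\,(k+1)}\right),\qquad
\E[\dist^2(\hat x_k,\X)]\le\Oh\left(\frac{(1+C)B^2}{\mu^2C^2(k+1)^2}\right).
\]
\end{theorem}

\begin{proof}
Put $M=B^2+8\lambda^2/C$ and let $j>k_0$, so that $j\ge1$ and $\alpha_j=8/(\mu(j+1))$. By \eqref{eq:low}, $\Phi_\lambda(x_j)\ge\mu r_j^2/2\ge0$. Take $\kappa=C/8$ in \eqref{eq:rec}, use $\alpha_j\le w_j\le2\alpha_j$, and multiply by $(j+1)^3$:
\begin{align*}
(j+1)^3V_{j+1}+\frac8\mu(j+1)^2\Phi_\lambda(x_j)
&\le(j+1)^3\Big(r_j^2+\frac C8d_j^2\Big)+\frac{64M}{\mu^2}(j+1)\\
&\le j^3V_j+\frac6\mu(j+1)^2\Phi_\lambda(x_j)+\frac{64M}{\mu^2}(j+1).
\end{align*}
The second line uses $(j+1)^3\le j^3+3(j+1)^2$ for the term $r_j^2$, and $(j+1)^3\le8j^3$ for the term $d_j^2$. Summing over $j$ and using convexity of $\Phi_\lambda$, we get
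\[
\frac2\mu\,\bar S_k\,\Phi_\lambda(\hat x_k)\le(k_0+1)^3V_{k_0+1}+\frac{64M}{\mu^2}\sum_{j=k_0+1}^k(j+1).
\]
The terms of the last sum have mean at least $(k+1)/2$, so by the Cauchy--Schwarz inequality the sum is at most $2\bar S_k/(k+1)$. This proves \eqref{eq:sc}, whose last term is of order $k^{-3}$.

If $B>0$, choose $\lambda=2B\sqrt{1+C}$. Then $M\le33(1+C)B^2/C$, and \eqref{eq:low} gives
\[
\E[\|\hat x_k-x^*\|^2]\le\frac{2\,\Phi_\lambda(\hat x_k)}{\mu},\qquad
\E[\dist^2(\hat x_k,\X)]\le\frac{\Phi_\lambda(\hat x_k)^2}{(1+C)B^2}.
\]
Both rates now follow from \eqref{eq:sc}. If $B=0$, choose $\lambda=1/(k+1)$. Then $\Phi_\lambda(\hat x_k)=\Oh(k^{-3})$, and \eqref{eq:low} leaves only the stated remainders.
\end{proof}

\noindent These are the rates of \citet[Theorem~9]{NecSin22}. The factor $1+C$ is at most $2$ when $cB_h^2\ge2$. Their proof produces the equivalent factor $6+C$, which their statement absorbs into $\Oh(\cdot)$. Example~2 shows that such a factor is needed if the constants are to be absolute. Since $\Phi_0\le\Phi_\lambda$, \eqref{eq:sc} also gives $\E[F(\hat x_k)-F^*]\le\Oh(1/k)$. The remainder can be made explicit, because summing \eqref{eq:rec} with $\lambda=B$ and $\kappa=C$ gives $V_{k_0+1}\le R^2+(1+1/C)B^2\sum_{j=1}^{k_0}\alpha_j^2$.

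\medskip

\noindent The same recursion yields their Corollary~10 on linear convergence of the last iterate.

\begin{corollary}
Let Assumptions~\ref{as:grad}--\ref{as:reg} hold with $\mu>0$ and $B=0$, and let $\alpha_k\equiv\alpha<\min(1/L,4/\mu)$. Then for all $k\ge1$
\[
\E[\|x_k-x^*\|^2]+C\,\E[\dist^2(x_k,\X)]\le\left(1-\frac{\mu\alpha}4\right)^{k-1}R^2.
\]
\end{corollary}

\begin{proof}
Take $\lambda=0$ and $\kappa=(1-\mu\alpha/4)C$ in \eqref{eq:rec}. Since $w_k\Phi_0(x_k)\ge\mu\alpha r_k^2/2$ by \eqref{eq:low}, we get $V_{k+1}\le(1-\mu\alpha/4)V_k$.
\end{proof}

\section{Illustrative examples}

The following examples explain the two places where our statements differ from those of \citet{NecSin22}. They are not used in the proofs. In both, $\Y=\R$, $g=0$ and $\beta=1$.

\medskip

\noindent\textbf{Example 1} [Estimate \eqref{eq:claim} can fail]. Let $f(x,\zeta)=x$ and $h(x,\xi)=-\xi x$, where $\xi\in\{0,1\}$ equals $1$ with probability $p\in(0,1)$. Then $\X=[0,\infty)$ and $\X^*=\{0\}$. The assumptions hold with $B=B_h=1$, $L=\mu=0$ and $c=1/p$, so $C=p/(1-p)$. Take $\alpha_k\equiv\alpha<1/2$ and $x_0=\alpha$. Then $w_k=2\alpha<1$ and $v_0=x_1=0$, and the right side of \eqref{eq:claim} equals $\alpha/(2C)$ for every $k$.

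On the other hand, $x_{k+1}=(1-\xi_k)(x_k-\alpha)\le0$. Hence $\E[x_k]\to-\alpha(1-p)/p=-\alpha/C$, and
\[
\E[\dist^2(\hat x_k,\X)]\ge(\E[\hat x_k])^2\longrightarrow\frac{\alpha^2}{C^2}.
\]
So \eqref{eq:claim} fails for all large $k$ as soon as $2\alpha>C$. For $p=1/10$ and $\alpha=1/4$ the claimed bound is $9/8$, while the limit above is $81/16$. A violation at one index involves only finitely many stepsizes, so requiring $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$ does not make \eqref{eq:claim} true for every $k$. Here $W_k/S_k=2\alpha$, so the threshold in case~(b) is optimal up to the factor $(2+\sqrt C)^2$, which tends to $4$ as $C\to0$.

\medskip

\noindent\textbf{Example 2} [The factor $1+C$ in Theorem~\ref{th:sc}]. Let $f(x,\zeta)=(x-\zeta)^2/2$, with $\zeta=\pm1$ equally likely, and let $h\equiv0$. Then $x^*=0$, $B=\mu=1$ and $L=2$. All positive $c$ and $B_h$ are admissible, so $C$ can be arbitrarily large. Start from $x_0=0$. Since $x_{j+1}=(1-\alpha_j)x_j+\alpha_j\zeta_j$ and $\alpha_j\le\alpha_0=1/2$, the average $\hat x_k$ is a linear combination of $\zeta_0,\dots,\zeta_{k-1}$ whose coefficients sum to at least $1/2$. Thus $\E[\hat x_k^2]\ge1/(4k)$, and a bound $\Oh(B^2/(\mu^2Ck))$ cannot hold with a constant independent of $C$.

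\end{document}
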